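# COUPLING FROM THE PAST FOR CONDITIONAL BOOLEAN MODELS OF BALLS: THE BIAS OF A SAMPLER AND A SHORT PROOF FOR A CORRECTED ONE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a Boolean model of balls of fixed radius observed in a compact window. Its hidden germs form a Poisson process conditioned on a coverage event, which we assume to have positive probability. The main theorem of van Lieshout and van Zwet (2001) asserts that their coupling from the past algorithm terminates and samples this distribution exactly. The second assertion is false. We prove termination, identify the law of the output, and show that it is wrong whenever the set to be covered is non-empty. We then modify the algorithm and prove both assertions for the modified version, at every intensity. The proof rests on the fact that a permutation of a finite set preserves the uniform distribution.

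*Keywords:* Boolean model; coupling from the past; coverage; exact sampling; spatial birth-and-death process

AMS 2020 Subject Classification: Primary 60D05; 62M30

## 1. Introduction

An image of a Boolean model shows the union of the grains, and some grains may be hidden inside that union. Likelihood inference therefore calls for samples of the hidden *germs* given the image. For balls of fixed radius, these germs form a Poisson process conditioned to cover a set $\mathcal C$. Rejection sampling is exact, but it has to wait until all of $\mathcal C$ is covered at once.

Lantuéjoul (1997) simulates conditional models by a birth-and-death process in which forbidden transitions are suppressed. Coupling from the past (Propp and Wilson (1996)) turns such processes into exact samplers. Kendall and Møller (2000) do this for locally stable point processes, and Kendall and Thönnes (1999) and Cai and Kendall (2002) for coverage of finitely many points. For uncountable $\mathcal C$, van Lieshout and van Zwet (2001) draw one covering pattern at a higher intensity and run a birth-and-death process on its subsets. Their Theorem 1 claims that this algorithm terminates almost surely and is exact.

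**That theorem cannot be proved as stated, because the algorithm is biased whenever $\mathcal C\neq\emptyset$.** A correction to the paper has appeared (van Lieshout and van Zwet (2003)), and conditional Boolean models are studied further by Shah (2004). We have not been able to consult the text of the correction or the relevant chapters of the thesis, and we claim no priority for the observation that there is an error.

In this paper we determine what the algorithm does, and give a short proof of the intended conclusion for a modified algorithm. Throughout, the coverage event is assumed to have positive probability, as is implicit in the original statement. No result of van Lieshout and van Zwet is used. Nor do we need convergence to equilibrium, the funnelling property, or the general theorem of Kendall and Møller, on all of which the original argument relies. Our only prerequisites are standard properties of the Poisson process (Last and Penrose (2017)).

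Section 2 describes the target distribution. Section 3 treats the original algorithm and Section 4 the modified one. Section 5 contains a counterexample that can be checked by hand, and Section 6 some closing remarks.

## 2. The conditional distribution

Fix $r>0$ and a compact window $W\subseteq\mathbb R^d$. Write $B(z,r)$ for the closed ball with centre $z$, $\oplus$ for Minkowski addition, and $\mathcal B(\mathbf x)=\bigcup_{z\in\mathbf x}B(z,r)$. Let $X$ be a Poisson process of intensity $\lambda>0$ on $\tilde W=W\oplus B(0,r)$. The observation is $Y=\mathcal B(X)\cap W$. Let $X^b\subseteq X$ consist of the germs identified from $Y$ by an exposed piece of boundary, so that $X^b$ is a measurable function of $Y$. Put

$$\mathcal C=Y\setminus\mathcal B(X^b),\qquad \mathcal D=\{z\in\tilde W: B(z,r)\cap W\subseteq Y\}.$$

A finite set $\mathbf x\subseteq\mathcal D$ is a *cover* if $\mathcal C\subseteq\mathcal B(\mathbf x)$. Let $\mathcal E$ be the family of covers and $\mathrm{Po}_\lambda$ the law of a Poisson process of intensity $\lambda$ on $\mathcal D$. The target distribution is

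$$\pi_{\lambda|Y}=\mathrm{Po}_\lambda(\,\cdot\mid\mathcal E).$$

This definition presupposes that

$$\mathrm{Po}_\lambda(\mathcal E)>0. \tag{1}$$

Since $\mathcal D$ is bounded, the laws $\mathrm{Po}_\lambda$, $\lambda>0$, have the same null sets, so (1) does not depend on $\lambda$. For completeness we reprove the interpretation of $\pi_{\lambda|Y}$ given by van Lieshout and van Zwet (2001).

**Lemma 1.** *For almost every $Y$ satisfying (1), the conditional distribution of $X\setminus X^b$ given $Y$ is $\pi_{\lambda|Y}$.*

*Proof.* The multivariate Mecke equation (Last and Penrose (2017, Chapter 4)) states that, for measurable $f\ge0$,

$$\mathbb E\sum_{\mathbf b\subseteq X}f(\mathbf b,X\setminus\mathbf b)=\sum_{n\ge0}\frac{\lambda^n}{n!}\int_{\tilde W^n}\mathbb E f(\{z_1,\dots,z_n\},X)\,dz_1\cdots dz_n .$$

Let $G_{\mathbf b}$ be the set of $\mathbf x$ for which the exposed germs of $\mathbf b\cup\mathbf x$ are exactly $\mathbf b$. If $f(\mathbf b,\mathbf x)$ is multiplied by $\mathbf 1\{\mathbf x\in G_{\mathbf b}\}$, only the term $\mathbf b=X^b$ remains on the left. Hence, given $X^b=\mathbf b$, the other germs form a Poisson process conditioned on $G_{\mathbf b}$. Prescribing $Y$ as well restricts them to the subset $\{\mathbf x:\mathcal B(\mathbf b\cup\mathbf x)\cap W=Y\}$ of $G_{\mathbf b}$. This subset is $\mathcal E$, which has positive probability by (1). ∎

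From now on $Y$ is fixed and satisfies (1).

## 3. Coupling from the past inside a fixed pattern

Both algorithms use the same update rules. Call a germ $z$ *redundant for* $\mathbf x$ if

$$B(z,r)\cap\mathcal C\subseteq\mathcal B(\mathbf x\setminus\{z\}).$$

Configurations change in response to two kinds of *instruction*, births and trials. These act on a single *path* $Z$, or on a *pair* $(L,U)$, as follows.

- A *birth* of $z$ adds $z$ to $Z$, $L$ and $U$.
- A *trial* of $z$ removes $z$ from $Z$ if it is redundant for $Z$. It removes $z$ from $L$ if it is redundant for $U$, and from $U$ if it is redundant for $L$.

The rule for paths is Lantuéjoul's. The rule for pairs is the cross-over of Kendall (1997) and Häggström and Nelander (1998).

**Lemma 2.** *Let $Z$ and $(L,U)$ obey the same instructions. Each of the relations $Z\in\mathcal E$, $L\subseteq Z\subseteq U$ and $L=U$, once true, remains true.*

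*Proof.* Births preserve all three. At a trial, removing a redundant germ uncovers no point of $\mathcal C$. Redundancy passes to supersets, so if $L\subseteq Z\subseteq U$, a germ that leaves $U$ cannot stay in $Z$, and one that leaves $Z$ cannot stay in $L$. If $L=U$, their tests coincide. ∎

In particular $L\subseteq U$ is preserved, as one sees by starting $Z$ at $L$. In this language the procedure of van Lieshout and van Zwet reads as follows.

**Algorithm 1.** Choose $\kappa>\lambda$, put $\beta=\lambda/(\kappa-\lambda)$, and draw $D$ from $\pi_{\kappa|Y}$.

- Let $E(t)$, $t\le0$, be the stationary process of subsets of $D$ in which germs independently enter at rate $\beta$ and leave at rate 1.
- Count each entrance as a birth and each exit as a trial. While a germ is outside $E$, give it further trials at rate 1.
- For $T=1,2,4,\dots$, run a pair from $(E(-T),D)$ at time $-T$ up to time 0, always with the same instructions. As soon as $L(0)=U(0)$, return this set.

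For either algorithm, $\tau\le\infty$ will denote the value of $T$ at which it stops. Let $\mu_{\mathbf x}$ be the law of an independent thinning of $\mathbf x$ with retention probability $p=\lambda/\kappa$.

**Proposition 1.** *Under (1), Algorithm 1 terminates almost surely. Given $D$, its output has law $\mu_D(\,\cdot\mid\mathcal E)$.*

*Proof.* Condition on $D$. Give each germ extra births at rate $\beta$ while it is inside $E$. The births and trials of the germs are then independent Poisson processes of rates $\beta$ and 1, and $E(t)$ is the set of germs whose latest instruction was a birth. It follows that $E\subseteq L\subseteq U$ throughout, so the extra births do not affect the algorithm.

Almost surely there is a unit time interval in which every germ has a birth and none has a trial. Any pair started earlier has $L=U=D$ at the end of that interval. By Lemma 2, $\tau<\infty$.

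For a cover $\mathbf x\subseteq D$ and $z\in D\setminus\mathbf x$, a path moves from $\mathbf x$ to $\mathbf x\cup\{z\}$ at rate $\beta$ and back at rate 1. Since $\mu_D(\mathbf x\cup\{z\})=\beta\mu_D(\mathbf x)$, the law $\mu_D(\,\cdot\mid\mathcal E)$ is invariant. Start a path $Z$ with this law at time $-S$, independently of the instructions, so that $Z(0)$ has the same law. If every germ has an instruction in $(-S,-\tau)$, then $E(-\tau)\subseteq Z(-\tau)\subseteq D$, and $Z(0)$ equals the output by Lemma 2. The probability of this event tends to 1 as $S\to\infty$. ∎

**Theorem 1.** *Assume (1), and let $\kappa>\lambda>0$. The output of Algorithm 1 has law $\pi_{\lambda|Y}$ if and only if $\mathcal C=\emptyset$.*

*Proof.* Let $\nu$ be the law of the output. Put $h(\mathbf x)=\mu_{\mathbf x}(\mathcal E)$, which is increasing in $\mathbf x$ and positive exactly on $\mathcal E$. Thinning turns $\mathrm{Po}_\kappa$ into $\mathrm{Po}_\lambda$, and only a cover can be thinned to a cover. Hence $\mathrm{Po}_\lambda(A)=\mathrm{Po}_\kappa(\mathcal E)\,\mathbb E\mu_D(A)$ for measurable $A\subseteq\mathcal E$. Together with Proposition 1, this gives

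$$\pi_{\lambda|Y}(A)=\frac{\mathbb E\,\mu_D(A)}{\mathbb E\,h(D)},\qquad\text{whereas}\qquad \nu(A)=\mathbb E\left[\frac{\mu_D(A)}{h(D)}\right]. \tag{2}$$

If $\mathcal C=\emptyset$, then $h\equiv1$ and the two laws agree.

Suppose that $\mathcal C\ne\emptyset$. A thinning may be empty, so $h<1$ and $c=\mathbb Eh(D)$ lies in $(0,1)$. Take $A=\{\mathbf x:h(\mathbf x)>c\}\subseteq\mathcal E$. Whenever $\mu_D(A)>0$, some subset of $D$ belongs to $A$, and so $h(D)>c$. Thus (2) yields $\nu(A)<\pi_{\lambda|Y}(A)$, provided that $\mathrm{Po}_\lambda(A)>0$.

To verify this, choose $m$ such that the covers with at most $m$ points have positive $\mathrm{Po}_\lambda$-probability. Then choose $j$ with $1-(1-p^m)^j>c$. A union of $j$ disjoint such covers lies in $A$, because each survives the thinning intact with probability at least $p^m$. By superposition $\mathrm{Po}_{j\lambda}(A)>0$, and hence $\mathrm{Po}_\lambda(A)>0$. ∎

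The original argument fails in the last step of the proof of its Proposition 2, which in effect equates the two expressions in (2).

## 4. Coupling from the past with unit lifetimes

We keep the update rules but change the instructions and the upper starting state. Germs are now born at fresh locations and are tried at unit intervals. The upper state is read off from earlier births, so $\kappa$ is no longer needed.

Several ingredients have precedents. Deterministic lifetimes are familiar from insensitivity results for queues (Zachary (2007)), and Stewart and Sahani (2026) use them for sampling on discrete spaces. A preliminary phase that brings an infinite state space under control appears in Wilson (2000). The involutions in Lemma 3 are the *toggles* of Cameron and Fon-Der-Flaass (1995), in the general form of Striker (2018).

Let $\Phi$ be a Poisson process of intensity $\lambda$ on $\mathcal D\times(-\infty,0)$. A point $(z,s)\in\Phi$ prescribes a birth of $z$ at time $s$ and trials at times $s+1,s+2,\dots$. Call the fractional part of $s$ the *phase* of $z$. Almost surely all locations are distinct, and all phases are distinct and non-zero.

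A path may be started at any integer time from a cover whose germs carry phases. An initial germ of phase $u$ is then tried at all later times in $u+\mathbb Z$. Write $\pi^*$ for the law of a sample from $\pi_{\lambda|Y}$ with independent uniform phases attached.

**Lemma 3.** *Let $k<0$ be an integer. If $Z(k)$ has law $\pi^*$ and is independent of the births after time $k$, then $Z(k+1)$ has law $\pi^*$.*

*Proof.* Let $\Delta$ be the union of $Z(k)$ and the germs born in $(k,k+1)$, all with their phases. Given the union of two independent Poisson processes of equal intensity, the first is a uniformly distributed subset of that union. Conditioning the first to be a cover, we see that, given $\Delta$, the state $Z(k)$ is uniform on the covers contained in $\Delta$.

During $(k,k+1)$ each $z\in\Delta$ receives exactly one instruction, in order of phase. It is a birth if $z$ is absent and a trial if $z$ is present. In both cases the current cover $\mathbf x$ is replaced by

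$$\sigma_z(\mathbf x)=\begin{cases}\mathbf x\,\triangle\,\{z\}&\text{if this symmetric difference is a cover,}\\ \mathbf x&\text{otherwise.}\end{cases}$$

Each $\sigma_z$ is an involution of the finite set of covers contained in $\Delta$. Their composition in order of phase is a permutation determined by $\Delta$, and so preserves the uniform distribution. Thus $Z(k+1)$ and $Z(k)$ have the same law given $\Delta$. ∎

In this section $E(t)$ denotes the set of germs born in $(t-1,t)$. Call a positive integer $T$ *clearing* if, for every $z\in\mathcal D$ and $u\in(0,1)$,

$$B(z,r)\cap\mathcal C\subseteq\mathcal B(E(t))\quad\text{for some } t\in(u+\mathbb Z)\cap(-2T,-T). \tag{3}$$

With $V(t)=\mathcal C\setminus\mathcal B(E(t))$, this says that $\mathcal D\cap\bigcap_{k=-2T}^{-T-1}\bigl(V(k+u)\oplus B(0,r)\bigr)$ is empty for every $u$. Since $E$ changes finitely often in $(-2T,-T)$, there are only finitely many such sets to inspect.

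**Algorithm 2.** For $T=1,2,4,\dots$, do the following.

- Extend $\Phi$ back to time $-2T-1$. If $T$ is not clearing, pass to the next $T$.
- Let $D_T$ be the set of germs born in $(-2T,-T)$. Run a pair from $(E(-T),D_T)$ at time $-T$ up to time 0.
- If $L(0)=U(0)$, return this set.

**Theorem 2.** *Let $Y$ be a realization, in a compact window $W\subseteq\mathbb R^d$, of a Boolean model of balls with radius $r$ and intensity $\lambda>0$, and assume (1). Then Algorithm 2 terminates almost surely, and its output has law $\pi_{\lambda|Y}$. Moreover, with $q=\mathrm{Po}_{\lambda/2}(\mathcal E)>0$,*

$$\mathbb P(\tau>T)\le2(1-q^2)^T,\qquad T=1,2,4,\dots. \tag{4}$$

*Proof.* No germ of $\Phi$ is tried before age 1. So a process that contains $E$ at some integer time contains $E(t)$ just before every later time $t$, and a germ on trial at time $t$ is not in $E(t)$. For such a process, a germ $z$ tried at time $t$ is therefore redundant whenever $B(z,r)\cap\mathcal C\subseteq\mathcal B(E(t))$. We use this observation twice.

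*Termination.* Call an integer $k<0$ *good* if the germs born in $(k-\frac12,k)$ form a cover and so do those born in $(k,k+\frac12)$. These events are independent, each of probability $q^2$. If $k$ is good, then $E(t)$ contains one of the two covers for every $t\in[k,k+1]$.

A good $k$ in $[-2T,-T)$ thus makes $T$ clearing. If there is a good $k$ in $[-T,0)$, then every germ of $U(k)$ is redundant for $L$ at its trial in $(k,k+1)$, and leaves $U$. Hence $U(k+1)=E(k+1)=L(k+1)$, and $L(0)=U(0)$ by Lemma 2. Each of the two ranges contains $T$ integers, which proves (4) and termination.

*Exactness.* As in Propp and Wilson (1996), we compare the output with a stationary path. Start $Z$ at an integer time $-S$ with law $\pi^*$, independently of $\Phi$. By Lemma 3, $Z(0)$ without its phases has law $\pi_{\lambda|Y}$. Also $Z(-S+1)\supseteq E(-S+1)$.

Suppose that $\tau=T$ with $2T<S$. By (3), every germ of $Z(-2T)$ is removed before time $-T$. Consequently

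$$E(-T)\subseteq Z(-T)\subseteq D_T,$$

and $Z(0)$ equals the output by Lemma 2. The law of the output is therefore within total variation distance $\mathbb P(2\tau\ge S)$ of $\pi_{\lambda|Y}$. Let $S\to\infty$. ∎

## 5. An example

The bias of Algorithm 1 can be seen by hand. Take $W=\{0\}$, balls of unit volume, $\lambda=1$ and $\kappa=2$, and suppose that the origin is covered. Then $\mathcal C=\{0\}$, $\mathcal D=B(0,r)$, and the covers are the non-empty configurations. Under $\pi_{\lambda|Y}$, the probability of exactly one germ is

$$\frac1{e-1}=\frac{e+1}{e^2-1}\approx0.582 .$$

By Proposition 1, the output of Algorithm 1 is uniform on the non-empty subsets of $D$. It consists of exactly one germ with probability

$$\frac1{e^2-1}\sum_{n\ge1}\frac{2^n}{n!}\,\frac{n}{2^n-1}\approx0.647 .$$

The first three terms of the series already give $2+\frac43+\frac47>3.9>e+1$.

The one-point window serves only to simplify the arithmetic. For the unit square, for instance, the observation $Y=W$ has positive probability and gives $\mathcal C=W$. Theorem 1 then shows that the output is biased for all $\kappa>\lambda$.

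## 6. Discussion

Algorithm 2 does not have to wait for an unconditioned Poisson process to cover all of $\mathcal C$, because its tests are local. Suppose that $\mathcal C$ consists of $m$ pieces at mutual distances greater than $2r$, each covered with probability at least $q_0>0$ under $\mathrm{Po}_{\lambda/2}$. No ball meets two pieces, so the termination argument applies to each piece separately and gives $\mathbb P(\tau>T)\le2m(1-q_0^2)^T$. For fixed $q_0$, a look-back time of order $\log m$ then suffices, while the acceptance probability of global rejection sampling is a product of $m$ factors. For general $\mathcal C$ we claim no bound beyond (4).

Independent runs of Algorithm 2 supply the samples needed for the Monte Carlo likelihood in Section 4.1 of van Lieshout and van Zwet (2001). Their exact stochastic EM scheme also uses samples that are nested as $\lambda$ varies, and Algorithm 2 does not provide these.
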